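\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\SR}{\mathbb S}
\newcommand{\mS}{\mathcal S}
\newcommand{\mL}{\mathcal L}
\newcommand{\mT}{\mathcal T}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\textsc{On the generic Douglas--Rachford operator\\ of two convex functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
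\maketitle

\begin{abstract}
\noindent
The Douglas--Rachford operator of two convex functions is built from proximal
mappings, yet it need not be one. Bauschke, Schaad and Wang showed that this
failure is generic for symmetric linear relations on $\RR^n$. They asked whether
the same is true for arbitrary subdifferential operators, and whether their
exceptional set is porous.

We answer both questions affirmatively in every real Hilbert space of dimension at
least two. In separable spaces we prove much more. Outside a $\sigma$-porous set of
pairs, the Douglas--Rachford operator agrees with a proximal mapping on no
nonempty open set. In $\RR^n$, its Clarke Jacobian at every point consists of all
firmly nonexpansive matrices. In infinite dimensions, its blow-ups at a generic
point are all firmly nonexpansive mappings that fix the origin.
\end{abstract}

\section{Introduction}

Our standing assumption is that
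\begin{equation}
X \text{ is a real Hilbert space with } \dim X\geq 2,
\end{equation}
with inner product $\scal{\cdot}{\cdot}$, norm $\|\cdot\|$ and closed unit ball
$\BB$. A maximally monotone operator $A\colon X\rightrightarrows X$ has a
\emph{resolvent} $J_A=(\Id+A)^{-1}$ and a \emph{reflected resolvent}
$R_A=2J_A-\Id$. The resolvents are exactly the \emph{firmly nonexpansive}
mappings, that is, the $F\colon X\to X$ for which $2F-\Id$ is nonexpansive.
Let $\Gamma_0(X)$ consist of the proper lower semicontinuous convex functions on
$X$, let $\mS$ be the set of their subdifferential operators, and let $\mL$ be the
set of maximally monotone operators with linear graph. The resolvents
$\Prox_f=J_{\partial f}$ of members of $\mS$ are the \emph{proximal mappings}
\cite{Moreau}.

To find a zero of $A+B$, the Douglas--Rachford algorithm of Lions and Mercier
\cite{LM} iterates
\begin{equation}
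T_{A,B}=\tfrac12(\Id+R_BR_A).
\end{equation}
This mapping is again a resolvent \cite{LM,EB}. Since more is known about the
iterates of a proximal mapping than about those of a general resolvent
\cite{Guler}, one would like to know the size of
\begin{equation}
D=\menge{(A,B)\in\mS^2}{T_{A,B}\text{ is a proximal mapping}}.
\end{equation}
Eckstein \cite{Eck} observed that $D$ need not be all of $\mS^2$. Bauschke, Schaad
and Wang \cite[Theorem~3.1]{BSW} proved that, for $X=\RR^n$, the set $D\cap\mL^2$
is closed and nowhere dense in $(\mL\cap\mS)^2$. In \cite[Remark~3.3]{BSW} they
asked whether linearity can be dropped, and whether their set is porous.

Xue \cite[Theorem~3.1]{Xue} later stated that the Douglas--Rachford operator fails
to be proximal unless the space is $\RR$, and offered this as an answer to the
first question. That statement involves no topology or other notion of size for
sets of pairs, and it cannot hold for every pair because $T_{0,0}=\Id$. It thus
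does not decide whether $D$ is nowhere dense. We know of no other work on the two
questions.

\emph{We show that $D$ is closed and porous in $\mS^2$, that $D\cap\mL^2$ is
porous with a constant independent of $X$, and that, in separable spaces, the
generic Douglas--Rachford operator imitates every other one at small scales.}

The first two assertions are part of Theorem~\ref{t:main}, which also determines
the operators $A$ for which it suffices to vary $B$ alone. The third is
Theorem~\ref{t:univ}. In infinite dimensions it implies that every resolvent
is imitated. In $\RR^n$, every resolvent on a given subspace of dimension $m$ is
imitated if and only if $2m\leq n$.

Theorem~\ref{t:univ} is in the spirit of known results on typical Lipschitz
mappings. These have maximal Clarke subdifferentials (Borwein and Wang \cite{BW}),
are not strict contractions, up to a $\sigma$-porous set (Bargetz and Dymond
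\cite{BD}), and approximate every linear contraction at small scales (Dymond and
Maleva \cite{DM}). We borrow from this literature the strategy of prescribing a
mapping on a small ball. Here, however, the perturbed mappings must remain
proximal, and porosity requires the radius of the ball to be proportional to the
size of the perturbation. Lemma~\ref{l:graft} achieves both. For other generic
properties of proximal mappings, see Planiden and Wang \cite{PW}.

Section~\ref{s:aux} collects the tools, and the two theorems are proved in
Section~\ref{s:main}. For standard convex analysis and unexplained notation we
rely on \cite{BC}.

\section{Auxiliary results}\label{s:aux}

\subsection{Linear operators}

Let $\SR$ be the space of bounded self-adjoint linear operators on $X$, and write
$[R,S]=RS-SR$. The formula $\nu(R)=\min_{c\in\RR}\|R-c\Id\|$ defines a seminorm on
$\SR$, equal to half the diameter of the spectrum of $R$. Commutators ignore
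multiples of $\Id$, so
\begin{equation}\label{e:comm}
\|[R,S]\|\leq 2\nu(R)\nu(S).
\end{equation}
The next lemma is a quantitative counterpart of \cite[Lemma~2.1]{BSW}.

\begin{lemma}\label{l:comm}
Let $R,S\in\SR$ be nonexpansive and let $t\in\left]0,1\right]$. Then there are
nonexpansive $R',S'\in\SR$ with $\|R'-R\|\leq 2t$ and $\|S'-S\|\leq 2t$ such that
$[R'',S'']\neq0$ for all $R'',S''\in\SR$ with $\|R''-R'\|+\|S''-S'\|\leq 4t/9$.
\end{lemma}

\begin{proof}
By symmetry, assume that $\nu(R)\geq\nu(S)$. We use twice that every seminorm $p$
satisfies $\max_\pm p(a\pm b)\geq\max\{p(a),p(b)\}$. Take $E_0\in\SR$ with
spectrum $\{-1,1\}$, and choose the sign in $R'=(1-t)R\pm tE_0$ so that
\[
\omega:=\nu(R')\geq\max\{(1-t)\nu(R),t\}.
\]
Let $a$ and $b=a+2\omega$ be the least and the greatest spectral value of $R'$. By
the spectral theorem, there are orthonormal $v_1,v_2$ with $\|R'v_1-av_1\|$ and
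$\|R'v_2-bv_2\|$ both less than $\omega/9$. Let $E\in\SR$ interchange $v_1$ and
$v_2$ and vanish on $\{v_1,v_2\}^\perp$. Then $\|E\|=1$ and
$\|[R',E]v_1\|=\|R'v_2-ER'v_1\|>16\omega/9$. Choose the sign in $S'=(1-t)S\pm tE$
so that $\|[R',S']\|>16t\omega/9$. The operators $R',S'$ are nonexpansive and lie
within $2t$ of $R,S$, and $\nu(S')\leq(1-t)\nu(S)+t\leq2\omega$.

Put $\delta_1=\|R''-R'\|$ and $\delta_2=\|S''-S'\|$. Then
$\nu(R'')\leq\omega+\delta_1\leq2\omega$, and \eqref{e:comm} gives
\[
\big\|[R'',S'']-[R',S']\big\|
=\big\|[R''-R',S']+[R'',S''-S']\big\|
\leq4\omega(\delta_1+\delta_2)\leq 16t\omega/9 .
\]
Hence $[R'',S'']\ne0$.
\end{proof}

The following is classical. The first part follows from the real normal form,
since a plane rotation is a product of two reflections. The second follows from
the singular value decomposition.

\begin{fact}\label{f:orth}
Every real orthogonal matrix is a product of two symmetric orthogonal matrices.
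The convex hull of the orthogonal $n\times n$ matrices is the set of nonexpansive
$n\times n$ matrices.
\end{fact}

\subsection{Proximal mappings}

\begin{fact}\label{f:prox}
For $P\colon X\to X$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $P$ is a proximal mapping.
\item $2P-\Id$ is nonexpansive and is the gradient of a function on $X$.
\item For all $k\geq2$ and all $x_1,\dots,x_k\in X$, with $x_{k+1}=x_1$,
\begin{equation}\label{e:cyc}
\sum_{i=1}^k\scal{Px_{i+1}-Px_i}{x_i-Px_i}\leq0.
\end{equation}
\end{enumerate}
\end{fact}

The equivalence of (i) and (ii) restates Moreau's theorem \cite{Moreau} that the
proximal mappings are the nonexpansive gradients of convex functions; note that
(ii) makes $P$ a monotone gradient. Inequality \eqref{e:cyc} says that
$P^{-1}-\Id$ is $k$-cyclically monotone, and the equivalence of (i) and (iii)
combines the theorems of Minty and Rockafellar; see \cite{BBBRW}.

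By (iii), pointwise limits of proximal mappings are proximal. By (ii), $A\mapsto
R_A$ maps $\mL\cap\mS$ onto the unit ball of $\SR$, and, as in \cite{BSW},
\begin{equation}\label{e:lin}
(\forall A,B\in\mL\cap\mS)\qquad (A,B)\in D\ \Leftrightarrow\ [R_A,R_B]=0.
\end{equation}

For $F\colon X\to X$, $z\in X$ and $s>0$, define the rescaling
\begin{equation}
F^{z,s}\colon x\mapsto\frac{F(z+sx)-Fz}{s}.
\end{equation}
A \emph{blow-up} of $F$ at $z$ is a pointwise limit of $F^{z,s_k}$ for some
sequence $s_k\to0^+$. By Fact~\ref{f:prox}, $F$ is proximal if and only if
$F^{z,s}$ is. Set
\begin{equation}
\mS_0=\menge{H\in\mS}{J_H0=0}
\quad\text{and}\quad
\mT=\menge{T_{H,K}}{H,K\in\mS_0}.
\end{equation}
For $A,B\in\mS$, substitution shows that
\begin{equation}\label{e:resc}
T_{A,B}^{z,s}=\tfrac12\big(\Id+R_B^{R_Az,s}R_A^{z,s}\big)\in\mT .
\end{equation}

Our main tool grafts one proximal mapping onto another on a ball of radius $s$,
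while moving no value by more than $2s$.

\begin{lemma}\label{l:graft}
Let $A\in\mS$, $H\in\mS_0$, $z\in X$ and $s>0$. Then there is $A'\in\mS$ such that
\[
\sup_{x\in X}\|J_{A'}x-J_Ax\|\leq2s
\quad\text{and}\quad
(\forall x\in\BB)\;\; R_{A'}(z+sx)=R_Az+sR_Hx .
\]
\end{lemma}

\begin{proof}
After replacing $J_A$ by $J_A^{z,s}$, we may assume that $z=0$, $s=1$ and
$A\in\mS_0$. The required identity then reads $J_{A'}=J_H$ on $\BB$.

If $g\in\Gamma_0(X)$ and $l\colon X\to\RR$ is convex and $1$-Lipschitz, then
\begin{equation}\label{e:lip}
(\forall x\in X)\quad\|\Prox_{g+l}x-\Prox_gx\|\leq1 .
\end{equation}
Indeed, for $p=\Prox_{g+l}x$, the sum rule gives $u\in\partial l(p)\subseteq\BB$
with $x-u-p\in\partial g(p)$. Thus $p=\Prox_g(x-u)$, and \eqref{e:lip} follows.

Write $A=\partial f$ and $H=\partial h$, so that $0\in\partial f^*(0)$ and
$0\in\partial h^*(0)$. Define
\[
f_1=(f^*+\|\cdot\|)^*,\qquad h_1=(h^*+\iota_\BB)^*,\qquad A'=\partial(f_1+h_1).
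\]
Both functions belong to $\Gamma_0(X)$, and $h_1$, the Pasch--Hausdorff envelope
of $h$, is finite and $1$-Lipschitz. Hence $A'\in\mS$. By Moreau's decomposition,
$\Prox_{f_1}-\Prox_f=\Prox_{f^*}-\Prox_{f^*+\|\cdot\|}$. Two applications of
\eqref{e:lip} therefore give $\|J_{A'}x-J_Ax\|\leq2$ for every $x$.

Now let $x\in\BB$, $p=J_Hx$ and $u=x-p$. Since $J_H$ and $\Id-J_H$ are
nonexpansive and fix $0$, both $p$ and $u$ lie in $\BB$. Consequently,
\[
p\in\partial f^*(0)+\BB\subseteq\partial(f^*+\|\cdot\|)(0)
\quad\text{and}\quad
p\in\partial h^*(u)\subseteq\partial(h^*+\iota_\BB)(u).
\]
Equivalently, $0\in\partial f_1(p)$ and $u\in\partial h_1(p)$. Thus $x-p\in A'p$,
that is, $J_{A'}x=p$.
\end{proof}

\begin{example}\label{ex:rot}
We use the two matrices of \cite[Example~2.2]{BSW} that do not commute. Let
$e_1,e_2$ be orthonormal. Define $H,K\in\mL\cap\mS$ by letting $R_H$ and $R_K$
vanish on $\{e_1,e_2\}^\perp$ and setting
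\[
R_He_1=e_1,\quad R_He_2=-e_2,\quad R_Ke_1=e_2,\quad R_Ke_2=e_1 .
\]
Then $G_0:=T_{H,K}\in\mT$ satisfies $G_0e_1=(e_1+e_2)/2$ and $G_0e_2=(e_2-e_1)/2$.
For a firmly nonexpansive $F$ with $F0=0$, the sum in \eqref{e:cyc} at the points
$(0,e_2,e_1)$ equals
\[
\gamma(F)=\scal{Fe_1-Fe_2}{e_2-Fe_2}-\scal{Fe_1}{e_1-Fe_1}.
\]
We have $\gamma(G_0)=1/2$. The vectors $e_i-Fe_i$, $G_0e_1$ and $G_0e_1-G_0e_2$ lie
in $\BB$, so $|\gamma(F)-\gamma(G_0)|\leq5\sup_\BB\|F-G_0\|$.

Now suppose that $T$ is firmly nonexpansive and $\sup_\BB\|T^{z,s}-G_0\|<1/10$.
Then $T$ violates \eqref{e:cyc} at $(z,z+se_2,z+se_1)$, where the sum equals
$s^2\gamma(T^{z,s})>0$.
\end{example}

\subsection{Restrictions to subspaces}

The two lemmas of this subsection are needed only for
Theorem~\ref{t:univ}(iv)--(v). The first is a variant of Fitzpatrick's
representation \cite{Fitz} of a monotone operator by a convex function of twice as
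many variables.

\begin{lemma}\label{l:fitz}
Let $Y$ be a finite-dimensional subspace with $2\dim Y\leq\dim X$, and let
$F\colon Y\to Y$ be firmly nonexpansive with $F0=0$. Then $F=G|_Y$ for some
$G\in\mT$.
\end{lemma}

\begin{proof}
Put $N=2F-\Id$ and pick a linear isometry $V\colon Y\to Y^\perp$. Let $R_H\in\SR$
be the nonexpansive operator that interchanges $y$ and $Vy$ for each $y\in Y$ and
vanishes on $(Y+VY)^\perp$. For $y\in Y$, set $p_y=(Vy+Ny)/2$, $u_y=(Vy-Ny)/2$ and
$c_y=\scal{u_y}{p_y}/2$. Since $4\scal{u_y}{p_{y'}}=\scal{y}{y'}-\scal{Ny}{Ny'}$,
\[
c_{y'}-c_y-\scal{u_y}{p_{y'}-p_y}
=\tfrac18\big(\|y-y'\|^2-\|Ny-Ny'\|^2\big)\geq0 .
\]
Hence $g=\sup_{y\in Y}\big(c_y+\scal{u_y}{\cdot-p_y}\big)$ satisfies $g(p_y)=c_y$.
Therefore $g\in\Gamma_0(X)$ and $u_y\in\partial g(p_y)$. For $K=\partial g$ this
means that $R_KVy=p_y-u_y=Ny$. Thus $K\in\mS_0$ and $R_KR_H=N$ on $Y$.
\end{proof}

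\begin{lemma}\label{l:obst}
Suppose that $X=\RR^n$, and let $Y$ be a subspace of dimension $m>n/2$. Then some
firmly nonexpansive $F\colon Y\to Y$ with $F0=0$ is not the restriction of any
member of $\mT$.
\end{lemma}

\begin{proof}
Note that $m\geq2$. Fix an orthonormal basis $e_1,\dots,e_m$ of $Y$, and define an
orthogonal map $Q$ on $Y$ by $Qe_1=e_2$, $Qe_2=-e_1$ and $Qe_j=e_j$ for $j\geq3$.
If $m=2$, let $W$ consist of five pairwise nonparallel unit vectors of $Y$. If
$m\geq3$, let
\[
W=\menge{(v+e_j)/\sqrt2}{v\in\{e_1,e_2,(e_1+e_2)/\sqrt2\},\ 3\leq j\leq m}.
\]
Put $C=\menge{y\in Y}{(\forall w\in W)\ \scal wy\leq1}$, let $P_C\colon Y\to C$ be
the projector, and set $N=Q(2P_C-\Id)$ and $F=(\Id+N)/2$. For $w\in W$, the set
$C_w=\menge{y\in C}{\scal wy=1}+\RR_+w$ is convex. It has nonempty interior in $Y$
because $\scal{w'}{w}<1$ for all other $w'\in W$. The mapping $N$ equals $Q$ on $C$.
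On $C_w$ it is an affine isometry with linear part $Q\sigma_w$, where
$\sigma_w=\Id-2ww\tran$.

Assume that $R_KR_H=N$ on $Y$ for some $H,K\in\mS_0$, and write $R_H=\nabla\varphi$
and $R_K=\nabla\psi$. Consider one of the sets $C$, $C_w$, and let $O$ be the linear
part of $N$ there. As $R_H$ and $R_K$ are nonexpansive, $R_H$ is isometric on this
convex set. It is therefore affine there, and its linear part is an isometry
$L\colon Y\to X$. Put $M=P_YL\colon Y\to Y$, so that $\|M\|\leq1$. On the interior
of the set, $M$ is the Hessian of $\varphi|_Y$, and $\psi\circ R_H|_Y$ has gradient
$L\tran N=M\tran N$. Hence $M$ and $O\tran M$ are symmetric.

Denote the maps belonging to $C$ by $L_0,M_0$, and those belonging to $C_w$ by
$L_w,M_w$. Since $2m>n$, the subspaces $L_0Y$ and $Y$ share a nonzero vector, so
\begin{equation}\label{e:one}
\|M_0\|=1 .
\end{equation}
The sets $C$ and $C_w$ share a facet, so $M_w=M_0$ on $Y\cap w^\perp$. By symmetry,
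$M_w=M_0+t_www\tran$ for some $t_w\in\RR$. For $u\in Y\cap w^\perp$, the symmetry
of $\sigma_wQ\tran M_w$ and of $Q\tran M_0$ yields
\[
\scal{u}{Q\tran(M_0w+t_ww)}=\scal{u}{\sigma_wQ\tran M_ww}
=\scal{w}{\sigma_wQ\tran M_wu}=-\scal{u}{Q\tran M_0w}.
\]
Hence there is $\tau_w\in\RR$ with
\begin{equation}\label{e:facet}
2M_0w+t_ww=\tau_wQw .
\end{equation}
Moreover, $Q\tran M_0=M_0Q$ implies $M_0Q\tran=QM_0$. Thus $M_0$ commutes with
$Q+Q\tran$, and so it preserves $\operatorname{span}\{e_1,e_2\}$ and its orthogonal
complement in $Y$. On this plane, the symmetry of $M_0$ and $M_0Q$ forces $M_0$ to
have the form $\left[\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right]$.

Suppose that $m\geq3$. For $w=(v+e_j)/\sqrt2$, the two components of
\eqref{e:facet} give
\[
M_0e_j=\tfrac12(\tau_w-t_w)e_j=\scal{M_0v}{v+Qv}e_j .
\]
For the three choices of $v$, the last coefficient equals $a+b$, $-a-b$ and $b-a$.
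These numbers must coincide, so $a=b=0$ and $M_0=0$. This contradicts
\eqref{e:one}.

Suppose that $m=2$. By \eqref{e:one}, both $M_0$ and $Q\tran M_0$ are reflections
in lines. Together they have at most four eigenlines, so some $w\in W$ lies on none
of them. Let $v_\pm$ be unit vectors with $M_0v_\pm=\pm v_\pm$. Both numbers
$\scal{v_\pm}{M_wv_\pm}=\pm1+t_w\scal{w}{v_\pm}^2$ lie in $[-1,1]$, whence $t_w=0$.
By \eqref{e:facet}, $w$ is an eigenvector of $Q\tran M_0$, which is again a
contradiction.
\end{proof}

\subsection{Convergence and porosity}

We equip $\mS$ with the metric
\begin{equation}
d(A,A')=\sup_{x\in X}\frac{\|J_Ax-J_{A'}x\|}{\max\{1,\|x\|^2\}},
\end{equation}
and $\mS^2$ with the sum of the distances of the components, also denoted by $d$.
Weighted metrics of this type are used in \cite{BRT}. From
$\|J_Ax-J_{A'}x\|\leq\|J_A0-J_{A'}0\|+2\|x\|$ we see that $d$ is finite and that
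convergence in $d$ is uniform convergence of the resolvents on bounded sets. In
$\RR^n$ this is graphical convergence. For linear relations,
$d(A,A')=\|J_A-J_{A'}\|$, so $d$ extends the metric of \cite{BSW}. Both $\mS$ and
$\mL\cap\mS$ are complete, because pointwise limits preserve proximality and
linearity. Since $R_{B''}$ is nonexpansive, we also have
\begin{equation}\label{e:stab}
\|T_{A'',B''}y-T_{A',B'}y\|
\leq\|J_{A''}y-J_{A'}y\|+\|J_{B''}R_{A'}y-J_{B'}R_{A'}y\| .
\end{equation}

Let $E$ be a subset of a metric space. Given $\alpha\in\left]0,1\right]$ and a
point $p$ of the space, consider the following property:
\begin{equation}\label{e:hole}
\begin{gathered}
\text{for every $r\in\left]0,1\right]$, the open ball of radius $r$ about $p$}\\
\text{contains an open ball of radius $\alpha r$ that is disjoint from $E$.}
\end{gathered}
\end{equation}
We call $E$ \emph{porous} if for each bounded set there is an $\alpha$ such that
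\eqref{e:hole} holds at all of its points. This is stronger than the usual
pointwise notion of (lower) porosity \cite{Zaj}, and it implies that $E$ is nowhere
dense. We call $E$ \emph{uniformly porous} if one $\alpha$ works for the whole
space; this is the notion used in \cite{RZ}. The intersection of a porous set with
a bounded set is uniformly porous. Hence countable unions of either kind form the
same class, that of the \emph{$\sigma$-porous} sets.

\begin{proposition}\label{p:key}
Let $z\in X$, $G\in\mT$ and $\varepsilon\in\left]0,1\right]$. Then
\[
E(z,G,\varepsilon)=\menge{(A,B)\in\mS^2}
{(\forall s\in\left]0,\varepsilon\right[)\ \
{\textstyle\sup_\BB}\|T_{A,B}^{z,s}-G\|\geq\varepsilon}
\]
is porous in $\mS^2$.
\end{proposition}

\begin{proof}
Write $G=T_{H,K}$ with $H,K\in\mS_0$. Given a bounded set $\Omega\subseteq\mS^2$,
choose $\kappa$ such that $(1+\|z\|)^2\leq\kappa$ and $(1+\|R_Az\|)^2\leq\kappa$ for
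all $(A,B)\in\Omega$. Let $(A,B)\in\Omega$ and $r\in\left]0,1\right]$, and put
$s=\varepsilon r/5$.

Apply Lemma~\ref{l:graft} to $(A,H,z,s)$ and to $(B,K,R_Az,s)$. This gives a pair
$(A',B')$ within distance $4s$ of $(A,B)$. Since $R_H\BB\subseteq\BB$, we have for
$x\in\BB$
\[
R_{A'}(z+sx)\in R_Az+s\BB
\quad\text{and}\quad
R_{B'}R_{A'}(z+sx)=R_BR_Az+sR_KR_Hx .
\]
Hence $T_{A',B'}^{z,s}=G$ on $\BB$.

Let $(A'',B'')$ have distance $\delta<\varepsilon s/(2\kappa)$ from $(A',B')$. Its
distance from $(A,B)$ is less than $5s\leq r$. By \eqref{e:stab} and the choice of
$\kappa$, the mappings $T_{A'',B''}$ and $T_{A',B'}$ differ by at most
$\kappa\delta$ on $z+s\BB$. Therefore
$\sup_\BB\|T_{A'',B''}^{z,s}-G\|\leq2\kappa\delta/s<\varepsilon$, and
$(A'',B'')\notin E(z,G,\varepsilon)$. So \eqref{e:hole} holds on $\Omega$ with
$\alpha=\varepsilon^2/(10\kappa)$.
\end{proof}

\section{Main results}\label{s:main}

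Items (i) and (ii) of our first theorem settle the two problems of
\cite[Remark~3.3]{BSW}. The space $X$ need not be separable.

\begin{theorem}\label{t:main}
The following hold.
\begin{enumerate}[\rm(i)]
\item The set $D$ is closed and porous, hence nowhere dense, in $\mS^2$. So is the
set
\[
D_3=\menge{(A,B)\in\mS^2}{T_{A,B}^{-1}-\Id\text{\rm\ is $3$-cyclically monotone}}
\supseteq D .
\]
\item The set $D\cap\mL^2$ is closed and uniformly porous in $(\mL\cap\mS)^2$, with
$\alpha=1/10$.
\item Let $A\in\mS$ and $D_A=\menge{B\in\mS}{(A,B)\in D}$. If $R_A=c\Id+b$ for some
$c\in[-1,1]$ and $b\in X$, then $D_A=\mS$. For every other $A$, the set $D_A$ is
closed and uniformly porous in $\mS$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:stab}, $(A,B)\mapsto T_{A,B}x$ is continuous for each $x$. The sets $D$
and $D_3$ are described by the inequalities \eqref{e:cyc} for $P=T_{A,B}$, with all
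$k$ and with $k=3$, respectively. This proves all claims of closedness.

(i): Example~\ref{ex:rot} shows that $D_3\subseteq E(0,G_0,1/10)$. Now apply
Proposition~\ref{p:key}.

(ii): Let $A,B\in\mL\cap\mS$ and $r\in\left]0,1\right]$. Apply Lemma~\ref{l:comm}
to $R_A$, $R_B$ and $t=9r/20$, and define $A',B'\in\mL\cap\mS$ by $R_{A'}=R'$ and
$R_{B'}=S'$. Distances between resolvents are half of those between reflected
resolvents. Thus $(A',B')$ lies within $2t=9r/10$ of $(A,B)$, and by \eqref{e:lin}
the ball in $(\mL\cap\mS)^2$ of radius $2t/9=r/10$ about $(A',B')$ misses $D$.

(iii): Suppose that $R_A=c\Id+b$, let $B\in\mS$, and write $R_B=\nabla\psi$. Then
$R_BR_A$ is constant if $c=0$, and it is the gradient of $x\mapsto\psi(cx+b)/c$
otherwise. By Fact~\ref{f:prox}, $B\in D_A$.

Now suppose that $R_A$ is not of this form. We claim that $SR_A$ fails to be a
gradient for some projector $S=\scal{\cdot}{u}u$ with $\|u\|=1$. Assume the
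contrary. A function with gradient $x\mapsto\scal{R_Ax}{u}u$ is invariant under
translations by $u^\perp$, and hence so is its gradient. Thus
$\scal{R_Ax-R_Ay}{u}=0$ whenever $u\perp x-y$. In other words,
$R_Ax-R_Ay=c(x,y)(x-y)$ for $x\neq y$, with scalars $c(x,y)=c(y,x)$. Adding these
identities around a nondegenerate triangle shows that its three sides carry the
same scalar. Since $\dim X\geq2$, it follows that $c(x,y)$ is constant. This
contradiction proves the claim.

A continuous mapping is a gradient if and only if its circulation around every
closed polygon vanishes. So there is a closed polygon $\Pi$ with
$\beta:=|\oint_\Pi\scal{SR_Ax}{dx}|>0$. The function
\[
\ell\colon\mS\to\RR\colon B\mapsto\oint_\Pi\scal{R_BR_Ax}{dx}
\]
vanishes on $D_A$. Because $R_A(\Pi)$ is bounded, $\ell$ is Lipschitz with some
constant $\Lambda\geq\beta$. Given $B\in\mS$ and $r\in\left]0,1\right]$, put $t=r/2$
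and use Fact~\ref{f:prox} to define $B_\pm\in\mS$ by
\[
R_{B_\pm}x=(1-t)R_Bx+t(R_B0\pm Sx).
\]
Then $\|J_{B_\pm}x-J_Bx\|\leq t\|x\|$, so $d(B_\pm,B)\leq t$. Since
$|\ell(B_+)-\ell(B_-)|=2t\beta$, we have $|\ell|\geq t\beta$ at one of $B_\pm$. The
open ball of radius $t\beta/\Lambda$ about that operator misses $D_A$. Hence
\eqref{e:hole} holds everywhere with $\alpha=\beta/(2\Lambda)$.
\end{proof}

Our second theorem describes how far from proximal the generic Douglas--Rachford
operator is. The Clarke Jacobian \cite[Section~2.6]{Clarke} of a Lipschitz mapping
$T\colon\RR^n\to\RR^n$ can be written as
\begin{equation}\label{e:clarke}
\partial_{\rm C}T(x)=\bigcap_{\rho>0}\overline{\operatorname{conv}}
\menge{\nabla T(y)}{\|y-x\|<\rho,\ T\text{ is differentiable at }y}.
\end{equation}
For a proximal mapping it contains only symmetric matrices.

\begin{theorem}\label{t:univ}
Suppose that $X$ is separable. Then there is a $\sigma$-porous set
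$E\subseteq\mS^2$ such that, for each $(A,B)\in\mS^2\smallsetminus E$, the
following hold for $T=T_{A,B}$ and some dense $G_\delta$ set $U\subseteq X$.
\begin{enumerate}[\rm(i)]
\item Every member of $\mT$ is a blow-up of $T$ at every point of $U$.
\item Every nonempty open set contains three points at which $T$ violates
\eqref{e:cyc}. In particular, $T$ agrees with a proximal mapping on no such set.
\item If $X=\RR^n$, then for every $x\in X$ the set $\partial_{\rm C}T(x)$ consists
of all firmly nonexpansive $n\times n$ matrices.
\item If $\dim X=\infty$, then the blow-ups of $T$ at any point of $U$ are exactly
the firmly nonexpansive mappings $F\colon X\to X$ with $F0=0$.
\item Let $X=\RR^n$, let $z\in U$, and let $Y$ be a subspace. Then every firmly
nonexpansive $F\colon Y\to Y$ with $F0=0$ is the restriction of a blow-up of $T$ at
$z$ if and only if $2\dim Y\leq n$.
\end{enumerate}
\end{theorem}

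\begin{proof}
Let $Z$ be a countable dense subset of $X$. For nonexpansive mappings, pointwise
convergence on $X$ is equivalent to pointwise convergence on $Z$. On these mappings
the topology of pointwise convergence is thus metrizable and second countable. Let
$(G_i)_{i\geq1}$ be dense in $\mT$ for this topology. By \eqref{e:resc}, the
mappings $G_{ij}\colon x\mapsto G_i(jx)/j$ belong to $\mT$. Hence
\[
E=\bigcup_{z\in Z}\ \bigcup_{i,j\geq1}E(z,G_{ij},j^{-2})
\]
is $\sigma$-porous by Proposition~\ref{p:key}. Fix $(A,B)\notin E$ and set
\[
U_{ij}=\menge{z\in X}{(\exists\, s\in\left]0,j^{-2}\right[)\ \
{\textstyle\sup_\BB}\|T^{z,s}-G_{ij}\|<j^{-2}} .
\]
This set contains $Z$, and it is open because
$\|T^{z,s}x-T^{z',s}x\|\leq2\|z-z'\|/s$. So $U=\bigcap_{i,j}U_{ij}$ is a dense
$G_\delta$ set.

(i): Let $z\in U$, and let $s$ be as in the definition of $U_{ij}$. For
$\|x\|\leq j$,
\[
\|T^{z,s/j}x-G_ix\|=j\,\|T^{z,s}(x/j)-G_{ij}(x/j)\|<1/j .
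\]
Letting $j\to\infty$ shows that each $G_i$ is a blow-up of $T$ at $z$. The blow-ups
at $z$ are the cluster points of $T^{z,s}$ as $s\to0^+$ in a metrizable space. They
form a closed set, which therefore contains the pointwise closure of $\mT$.

(ii): Pick $z\in U$ in the given open set. By (i), $T^{z,s_k}\to G_0$ pointwise for
some $s_k\to0^+$. In the notation of Example~\ref{ex:rot},
$\gamma(T^{z,s_k})\to1/2$. For large $k$, the points $z$, $z+s_ke_2$, $z+s_ke_1$ are
as required.

(iii): Every Jacobian matrix of $T$ is firmly nonexpansive, and such matrices form
a closed convex set. This gives one inclusion. For the other, let $Q$ be orthogonal
and put $G=(\Id+Q)/2$. By Fact~\ref{f:orth}, $G\in\mT$. Given $x\in X$ and
$\rho>0$, choose $z\in U$ with $\|z-x\|<\rho$, and choose $s_k\to0^+$ with
$T^{z,s_k}\to G$. These mappings are nonexpansive, so the convergence is uniform on
$[0,1]^n$. Integrating each partial derivative in its own variable gives
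\[
\int_{[0,1]^n}\nabla T(z+s_ky)\,dy=\int_{[0,1]^n}\nabla T^{z,s_k}(y)\,dy\ \to\ G .
\]
For large $k$, the left side lies in the closed convex hull in \eqref{e:clarke}.
Since $\rho$ is arbitrary, $G\in\partial_{\rm C}T(x)$. By convexity and
Fact~\ref{f:orth}, $\partial_{\rm C}T(x)$ contains $(\Id+N)/2$ for every
nonexpansive matrix $N$.

(iv): Every blow-up of $T$ is firmly nonexpansive and fixes $0$. Conversely, let $F$
have these two properties. Take increasing finite-dimensional subspaces $Y_k$ with
dense union. Each $P_{Y_k}F|_{Y_k}$ is firmly nonexpansive on $Y_k$, so by
Lemma~\ref{l:fitz} it extends to some $F_k\in\mT$. Then $F_k\to F$ pointwise on
$\bigcup_kY_k$, and hence on $X$. Thus $F$ lies in the pointwise closure of $\mT$,
which consists of blow-ups by the proof of (i).

(v): If $2\dim Y\leq n$, combine (i) with Lemma~\ref{l:fitz}. For the converse, note
that by the Arzel\`a--Ascoli theorem every sequence in $\mS_0$ has a subsequence
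that converges in $\mS_0$. Hence, by \eqref{e:stab}, $\mT$ is closed under pointwise
limits. By \eqref{e:resc}, all blow-ups of $T$ belong to $\mT$, and
Lemma~\ref{l:obst} applies.
\end{proof}

\begin{remark}
The hypothesis $\dim X\geq2$ cannot be omitted, since $D=\mS^2$ on the real line
\cite[Remark~3.2]{BSW}.
\end{remark}

\begin{remark}[the constant in Theorem~\ref{t:main}(i)]
In contrast to the linear case, $\alpha$ must depend on the bounded set: $D$ is
\emph{not} uniformly porous in $\mS^2$.

To see this, fix a smooth $\xi\colon\RR\to[0,1]$ that equals $1$ on
$\left]-\infty,1\right]$ and $0$ on $\left[2,\infty\right[$. For $\rho\geq3$, put
$\chi(x)=\xi(\ln\|x\|/\ln\rho)$ and $\chi(0)=1$. Then $\|x\|\|\nabla\chi(x)\|$ and
$\|x\|^2\|\nabla^2\chi(x)\|$ are at most $\eta:=c/\ln\rho$, where $c$ depends only on
$\xi$. Given $A\in\mS$, write $R_A=R_A0+\nabla\varphi$ with $\varphi(0)=0$. Since
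$\|\nabla\varphi(x)\|\leq\|x\|$ and $|\varphi(x)|\leq\|x\|^2/2$, the mapping
$\nabla(\chi\varphi)=\chi\nabla\varphi+\varphi\nabla\chi$ is $(1+3\eta)$-Lipschitz.
Hence
\[
R_{\tilde A}=R_A0+(1+3\eta)^{-1}\nabla(\chi\varphi)
\]
defines $\tilde A\in\mS$. Considering $\|x\|\leq\rho$ and $\|x\|>\rho$ separately
gives $d(A,\tilde A)\leq\max\{3\eta/2,1/\rho\}$. The mapping $R_{\tilde A}$ is
constant outside $\rho^2\BB$ and takes its values in $R_A0+\rho^2\BB$. Define
$\tilde B$ from $B$ in the same way. If $\|R_A0\|>2\rho^2$, then
$R_{\tilde B}R_{\tilde A}$ is constant, so $(\tilde A,\tilde B)\in D$.

Thus the distance from $(A,B)$ to $D$ tends to $0$ as $\|J_A0\|\to\infty$, uniformly
in $B$. On a ball of radius $1$, the vector $J_A0$ stays within $1$ of its value at
the centre. So no single $\alpha$ satisfies \eqref{e:hole} at all points.
\end{remark}

\begin{remark}[open problems]
We leave two questions unanswered.
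\begin{enumerate}
\item Does the conclusion of Theorem~\ref{t:univ}(ii) hold outside a
$\sigma$-porous set when $X$ is not separable?
\item For $X=\RR^n$, Lemma~\ref{l:obst} shows that $\mT$ omits some firmly
nonexpansive mappings that fix the origin. Is there an intrinsic description of
$\mT$, comparable to \eqref{e:cyc}?
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BD} C.~Bargetz and M.~Dymond, $\sigma$-porosity of the set of strict
contractions in a space of non-expansive mappings, \emph{Israel J. Math.} 214
(2016), 235--244.

\bibitem{BRT} C.~Bargetz, S.~Reich, and D.~Thimm, Generic properties of
nonexpansive mappings on unbounded domains, arXiv:2204.10279.

\bibitem{BBBRW} S.~Bartz, H.H.~Bauschke, J.M.~Borwein, S.~Reich, and X.~Wang,
Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative,
\emph{Nonlinear Anal.} 66 (2007), 1198--1223.

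\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BSW} H.H.~Bauschke, J.~Schaad, and X.~Wang, On Douglas--Rachford operators
that fail to be proximal mappings, \emph{Math. Program.} 168 (2018), 55--61;
arXiv:1602.05626.

\bibitem{BW} J.M.~Borwein and X.~Wang, Lipschitz functions with maximal Clarke
subdifferentials are generic, \emph{Proc. Amer. Math. Soc.} 128 (2000), 3221--3229.

\bibitem{Clarke} F.H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley,
1983.

\bibitem{DM} M.~Dymond and O.~Maleva, Extreme non-differentiability of typical
Lipschitz mappings, arXiv:2504.04117.

\bibitem{Eck} J.~Eckstein, \emph{Splitting Methods for Monotone Operators with
Applications to Parallel Optimization}, PhD thesis, MIT, 1989.

\bibitem{EB} J.~Eckstein and D.P.~Bertsekas, On the Douglas--Rachford splitting
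method and the proximal point algorithm for maximal monotone operators,
\emph{Math. Program.} 55 (1992), 293--318.

\bibitem{Fitz} S.~Fitzpatrick, Representing monotone operators by convex functions,
\emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{Guler} O.~G\"uler, On the convergence of the proximal point algorithm for
convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.

\bibitem{LM} P.-L.~Lions and B.~Mercier, Splitting algorithms for the sum of two
nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{Moreau} J.-J.~Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{PW} C.~Planiden and X.~Wang, Most convex functions have unique minimizers,
arXiv:1410.1078.

\bibitem{RZ} S.~Reich and A.J.~Zaslavski, \emph{Genericity in Nonlinear Analysis},
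Springer, 2014.

\bibitem{Xue} F.~Xue, On Douglas--Rachford splitting that generally fails to be a
proximal mapping: a degenerate proximal point analysis, arXiv:2302.09504.

\bibitem{Zaj} L.~Zaj\'{\i}\v{c}ek, On $\sigma$-porous sets in abstract spaces,
\emph{Abstr. Appl. Anal.} 2005 (2005), 509--534.
\end{thebibliography}
\end{document}
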